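# A SHORT PROOF OF BIAS MATCHING FOR POISSONIZED DETERMINANTAL AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poissonized Determinantal Averaging (PDA) combines the natural policy gradient directions of $N$ workers, each holding a Poisson batch of expected size $B$. Zhang et al. (2026) proved that its bias is $c/(NB)+\mathcal O_N(B^{-2})$, with the same coefficient $c$ as the estimator that pools all samples. Their proof expands the estimator to third order and finds $c/(NB)$ as the difference of two larger terms. We give a shorter, self-contained proof under a weaker moment condition. Adding one sample to a worker changes its weighted inverse Fisher matrix, applied to that sample's score, by a single scalar factor. This yields an exact formula for the bias, from which the theorem follows with one variance computation. Combined with the Poisson Poincaré inequality, the formula also gives an explicit $\mathcal O(1/(NB^2))$ remainder for all $N$ under the same moment condition.

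## 1 INTRODUCTION

A natural policy gradient (NPG) step (Kakade, 2001) solves a linear system whose matrix is the Fisher information and whose right-hand side is the policy gradient. When both are estimated from one batch of about $B$ samples, the solution has a bias of order $1/B$. An unweighted average over $N$ workers has the same bias, whereas pooling their samples divides its leading term by $N$.

Zhang et al. (2026) showed that this factor can be gained without pooling. Their estimator, PDA, uses Poisson batch sizes and weights each worker by the determinant of its damped empirical Fisher matrix. Their main result, Theorem 5.4, states that PDA and the pooled estimator share the leading bias $c/(NB)$ and differ in expectation by $\mathcal O_N(B^{-2})$.

Their proof, the only one we know of, has three stages. It first treats the joint moments of the Fisher and gradient errors at orders two, three and four. It then derives the one-worker bias from a threefold resolvent expansion. Finally, it expands the weighted average through total degree three and bounds derivatives through order four, handling the unbounded gradient error separately. The coefficient appears through the cancellation $c/B-(1-1/N)c/B$.

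We take the expectation before making any approximation. The gradient noise then integrates out exactly, and the resulting expression already carries the factor $1/B$. To leading order it is quadratic in the weights, so $N$ weights close to $1/N$ supply the factor $1/N$.

This paper contributes three things:

- An exact formula for the bias of PDA at every $N$ and $B$ (Proposition 5.1).
- A short proof of the bias-matching theorem, which covers the local, pooled and distributed estimators at once and needs six moments of the score instead of eight (Theorem 5.2).
- A supplementary bound, uniform in $N$, whose constants and moment assumptions do not involve the dimension explicitly (Proposition 5.3).

## 2 RELATED WORK

**Determinantal averaging.** Dereziński & Mahoney (2019) introduced determinant weights to correct inversion bias in distributed Newton methods. Dereziński et al. (2020) proved the corresponding expectation identities for Poisson designs. The closest work is Zhang et al. (2026), to whom the estimator, the coefficient $c$ and the theorem are due. Their Proposition B.4 combines the Mecke equation with a rank-one update to center the error under *unnormalized* weights. They use this for their many-worker and uniform results, but not in the proof of Theorem 5.4. We borrow that pairing of tools. Our observation is that it still gives a closed form when the random normalizing sum is included, so it applies to the estimator itself.

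**Leave-one-out analysis of random inverses.** Isolating one sample by the Sherman–Morrison formula is standard in random matrix theory (Silverstein & Bai, 1995) and in the study of inversion bias (Dereziński et al., 2021; Niu et al., 2025). Mourtada & Rosasco (2022) combine it with exchangeability to simplify the analysis of ridge regression. For $N=1$, our formula is a Poisson version of this familiar device.

**Probabilistic tools.** The Mecke equation (Last & Penrose, 2017, Chapter 4) and the delta method for the mean of a bounded smooth function (see Oehlert, 1992) are classical. We prove the cases that we need. The Poisson Poincaré inequality (Wu, 2000; Last & Penrose, 2011) is quoted for Proposition 5.3 only and plays no part in the main theorem.

## 3 PRELIMINARIES

**Notations.** The policy is fixed, and $\nu$ is its state–action distribution on a measurable space $\mathcal X$. The score $h:\mathcal X\to\mathbb R^d$ and the advantage $y:\mathcal X\to\mathbb R$ are measurable, with $\|h\|^2$ and $\|hy\|$ integrable. No other feature of the decision process is used. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm of a matrix or a tuple of matrices. The argument $x$ is omitted inside integrals.

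**Natural Policy Gradients.** For a damping parameter $\lambda>0$, put

$$
F:=\int hh^\top d\nu,\qquad g:=\int hy\,d\nu,\qquad A:=F+\lambda I,\qquad G:=A^{-1}.
$$

The target direction is $p:=Gg$, and $\operatorname{Bias}(\widehat p):=\mathbb E[\widehat p]-p$. The residual $e:=y-h^\top p$ satisfies

$$
\int he\,d\nu=g-Fp=\lambda p. \tag{1}
$$

In terms of $e$, the bias coefficient of Zhang et al. is

$$
c:=G\int hh^\top G\,[hh^\top p-hy]\,d\nu=-\int (h^\top Gh)\,Ghe\,d\nu. \tag{2}
$$

## 4 POISSONIZED DETERMINANTAL AVERAGING

We recall the construction of Zhang et al. The $N$ workers are independent. Worker $i$ draws $K_i\sim\operatorname{Poisson}(B)$ and then $K_i$ independent samples $X_{ir}$ from $\nu$. From these it forms

$$
A_i:=\lambda I+\frac1B\sum_{r=1}^{K_i}(hh^\top)(X_{ir}),\qquad
\widehat g_i:=\frac1B\sum_{r=1}^{K_i}(hy)(X_{ir}).
$$

Define the weights and the *weighted inverses* by

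$$
w_i:=\frac{\det A_i}{\sum_j\det A_j},\qquad M_i:=w_iA_i^{-1}.
$$

The two estimators to be compared are

$$
\widehat p_{\mathrm{PDA},N}:=\sum_iM_i\widehat g_i,\qquad
\widehat p_{\mathrm{pool}}:=\Big(\frac1N\sum_iA_i\Big)^{-1}\frac1N\sum_i\widehat g_i .
$$

We also write $q_i(x):=h(x)^\top M_ih(x)$. Since $A_i\succeq\lambda I$,

$$
\|M_i\|\le w_i/\lambda,\qquad 0\le q_i\le w_i\|h\|^2/\lambda. \tag{3}
$$

## 5 THEORETICAL ANALYSIS THROUGH AN EXACT BIAS FORMULA

The analysis rests on one identity, which needs only the integrability that defines $F$ and $g$.

**Proposition 5.1** (Exact bias of PDA)**.** *For every $N\ge1$ and $B>0$,*

$$
\operatorname{Bias}(\widehat p_{\mathrm{PDA},N})=-\sum_{i=1}^N\mathbb E\int\frac{q_i}{B+q_i}\,M_ihe\,d\nu. \tag{4}
$$

Appendix A contains the proof. The leading term is visible in (4): replacing $B+q_i$ by $B$ and $M_i$ by $G/N$ turns each worker's contribution into $c/(N^2B)$. The main theorem amounts to justifying these two replacements.

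**Theorem 5.2** (Bias matching with pooled NPG)**.** *Suppose that*

$$
\int(1+\|h\|^4)\,(\|h\|^2+\|hy\|)\,d\nu<\infty. \tag{5}
$$

*Then, for each fixed $N\ge1$, as $B\to\infty$,*

$$
\operatorname{Bias}(\widehat p_{\mathrm{PDA},N})=\frac{c}{NB}+\mathcal O_N(B^{-2}), \tag{6}
$$

$$
\mathbb E[\widehat p_{\mathrm{PDA},N}]-\mathbb E[\widehat p_{\mathrm{pool}}]=\mathcal O_N(B^{-2}). \tag{7}
$$

*The implied constants depend only on $N$, $\lambda$ and the population $(\nu,h,y)$.*

Appendix B contains the proof. Zhang et al. assume $\int(\|h\|^8+\|h\|^4|y|^4)\,d\nu<\infty$. That assumption makes both factors in (5) square-integrable, so it implies (5) by Cauchy–Schwarz. Theorem 5.2 therefore contains their Theorem 5.4 in full. Their one-worker expansion (their Proposition 5.1) is the case $N=1$ and needs no separate argument.

Zhang et al. also obtain a remainder that is uniform in $N$, assuming that $\|h\|^2+\|hy\|$ has $4d$ moments (their Proposition E.3). Formula (4) shows that (5) is enough. Put

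$$
m:=\int\|h\|^4d\nu,\qquad \rho_k:=\int\|h\|^k|e|\,d\nu\quad(k=3,5).
$$

These are finite under (5), because $\|he\|\le\|hy\|+\|p\|\|h\|^2$.

**Proposition 5.3** (Explicit remainder for all $N$)**.** *Assume (5), and let $C_*:=15m\rho_3/\lambda^4+2\rho_5/\lambda^3$. For every $N\ge1$ and every positive $B\ge4m/\lambda^2$,*

$$
\Big\|\operatorname{Bias}(\widehat p_{\mathrm{PDA},N})-\frac c{NB}\Big\|\le\frac{C_*}{NB^2},
\qquad
\big\|\mathbb E[\widehat p_{\mathrm{PDA},N}]-\mathbb E[\widehat p_{\mathrm{pool}}]\big\|\le\frac{2C_*}{NB^2}.
$$

This is proved in Appendix C.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** Like the original theorem, our results concern independent samples from a fixed policy, exact linear solves and positive damping. They do not address variance or training performance. Although $d$ does not appear in Proposition 5.3, the moments $m$, $\rho_3$ and $\rho_5$ may grow with it, and the threshold $4m/\lambda^2$ may exceed practical batch sizes.

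**Conclusion.** The bias of PDA has an exact expression, obtained by adding one sample to one worker. Its leading part is a bounded function of the empirical Fisher matrices, whose value at the population Fisher matrix is $c/(NB)$. This proves bias matching without a resolvent expansion, an expansion of the weights, or any Fisher–gradient cross-moment.

## A PROOF OF PROPOSITION 5.1

*Proof.* Since $\sum_iM_iA_i=I$, Equation (1) gives

$$
\widehat p_{\mathrm{PDA},N}-p=\sum_iM_i(\widehat g_i-A_ip)
=\sum_iM_i\Big(\frac1B\sum_{r=1}^{K_i}(he)(X_{ir})-\int he\,d\nu\Big). \tag{8}
$$

Let $M_i^{+x}$ be the value of $M_i$ after a sample $x$ is appended to batch $i$. The Mecke equation states that

$$
\mathbb E\Big[\frac1B\sum_{r=1}^{K_i}M_i\,(he)(X_{ir})\Big]=\mathbb E\int M_i^{+x}\,(he)(x)\,\nu(dx). \tag{9}
$$

To verify it, condition on $K_i=k\ge1$. By symmetry, the $k$ summands have the same mean as the last one, whose sample we call $x$. The other $k-1$ samples form a batch independent of $x$. Since $(k/B)\,\mathbb P(K_i=k)=\mathbb P(K_i=k-1)$, summing over $k$ gives (9). All sums and integrals converge absolutely, because $\|M_i\|\le1/\lambda$ for every configuration and $he$ is integrable.

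Now write $h=h(x)$ and $t=h^\top A_i^{-1}h/B$. Appending $x$ adds $hh^\top/B$ to $A_i$, with three effects:

- $\det A_i$ is multiplied by $\det(I+A_i^{-1}hh^\top/B)=1+t$.
- Consequently, $\sum_j\det A_j$ is multiplied by $1+w_it=1+q_i/B$.
- $A_i^{-1}h$ is divided by $1+t$, because $(A_i+hh^\top/B)A_i^{-1}h=(1+t)h$.

The two factors $1+t$ cancel, leaving

$$
M_i^{+x}h=\frac{M_ih}{1+q_i/B}=M_ih-\frac{q_i}{B+q_i}\,M_ih. \tag{10}
$$

Taking expectations in (8) and substituting (9) and (10) gives (4). $\square$

## B PROOF OF THEOREM 5.2

*Proof.* Let $Z:=(A_1,\dots,A_N)$ and

$$
\Phi(Z):=-\sum_i\int(h^\top M_ih)\,M_ihe\,d\nu .
$$

The function $\Phi$ does not depend on $B$. For $q\ge0$ we have $0\le q/B-q/(B+q)\le q^2/B^2$. Hence (3) and (4) give

$$
\Big\|\operatorname{Bias}(\widehat p_{\mathrm{PDA},N})-\frac{\mathbb E\Phi(Z)}B\Big\|
\le\frac{\rho_5}{\lambda^3B^2}\,\mathbb E\sum_iw_i^3
\le\frac{\rho_5}{\lambda^3B^2}. \tag{11}
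$$

At the mean $z_0:=\mathbb EZ=(A,\dots,A)$, every $M_i$ equals $G/N$, so $\Phi(z_0)=c/N$ by (2). To obtain (6), it remains to show that $\mathbb E\Phi(Z)=\Phi(z_0)+\mathcal O_N(1/B)$.

Since $\rho_3<\infty$, $\Phi$ is a quadratic polynomial in the entries of the $M_i$. It is therefore smooth on the open set of positive definite tuples, which contains $z_0$. Also, $\|\Phi(Z)\|\le\rho_3/\lambda^2$ by (3). It follows that there is a constant $C$, independent of $B$, such that every realization satisfies

$$
\|\Phi(Z)-\Phi(z_0)-\Phi'(z_0)(Z-z_0)\|\le C\|Z-z_0\|_{\mathrm F}^2. \tag{12}
$$

Indeed, on a small fixed ball around $z_0$ this is Taylor's theorem. Outside that ball, the left side is at most a constant plus a multiple of $\|Z-z_0\|_{\mathrm F}$, so (12) holds after enlarging $C$.

For square-integrable $f$, conditioning on $K_i$ shows that $\sum_{r\le K_i}f(X_{ir})$ has variance $B\operatorname{Var}_\nu f+B(\int f\,d\nu)^2=B\int f^2d\nu$. Applying this to the entries of $hh^\top$ gives

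$$
\mathbb E\|A_i-A\|_{\mathrm F}^2=m/B. \tag{13}
$$

The linear term in (12) has mean zero, so $\|\mathbb E\Phi(Z)-c/N\|\le CNm/B$. Together with (11), this proves (6).

Finally, the $N$ batches together consist of a $\operatorname{Poisson}(NB)$ number of independent samples from $\nu$. Thus $\widehat p_{\mathrm{pool}}$ is the one-worker PDA estimator with $NB$ in place of $B$. By (6), its bias is $c/(NB)+\mathcal O((NB)^{-2})$. Subtracting proves (7). $\square$

## C PROOF OF PROPOSITION 5.3

We use the Poisson Poincaré inequality (Wu, 2000; Last & Penrose, 2011, Equation (1.8) of the arXiv version). If $\eta$ is a Poisson process with $\sigma$-finite intensity $\mu$ on a measurable space and $\mathbb Ef(\eta)^2<\infty$, then

$$
\operatorname{Var}f(\eta)\le\mathbb E\int\big(f(\eta+\delta_u)-f(\eta)\big)^2\mu(du). \tag{14}
$$

The samples, labelled by their workers, form such a process on $\{1,\dots,N\}\times\mathcal X$, with intensity $B\nu$ on each copy of $\mathcal X$.

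*Proof.* Put $\varepsilon:=m/(\lambda^2B)\le1/4$ and $W:=Nw_1$. The variable $W$ is bounded, and $\mathbb EW=1$ by symmetry.

*Variance of the weights.* Append $x$ to batch $j$, and let $t=h^\top A_j^{-1}h/B\le\|h\|^2/(\lambda B)$. As in Appendix A, $W$ is multiplied by $(1+\mathbf 1_{j=1}t)/(1+w_jt)$. It therefore changes by at most $W\,|\mathbf 1_{j=1}-w_j|\,t$. Since $\sum_j(\mathbf 1_{j=1}-w_j)^2\le2$, inequality (14) gives

$$
\operatorname{Var}W\le2\varepsilon\,\mathbb EW^2=2\varepsilon\,(1+\operatorname{Var}W).
$$

As $2\varepsilon\le1/2$, we conclude that

$$
\operatorname{Var}W\le4\varepsilon\le1,\qquad
\mathbb E\sum_iw_i^3\le\mathbb E\sum_iw_i^2=\frac{\mathbb EW^2}N\le\frac2N. \tag{15}
$$

*Moments of the weighted inverse.* Let $U:=NM_1-G$ and $\Delta:=A_1-A$. Then

$$
UA_1=(W-1)I-G\Delta. \tag{16}
$$

By (13), $\mathbb E\|\Delta\|^2\le\lambda^2\varepsilon$. Both $A_1^{-1}$ and $G$ have norm at most $1/\lambda$, so (15) and (16) give

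$$
(\mathbb E\|U\|^2)^{1/2}\le(2\sqrt\varepsilon+\sqrt\varepsilon)/\lambda=3\sqrt\varepsilon/\lambda.
$$

The right side of (16) has mean zero. Hence $\mathbb EU=-\mathbb E[U\Delta]\,G$, and Cauchy–Schwarz gives $\|\mathbb EU\|\le3\varepsilon/\lambda$.

*The remainder.* By symmetry among the workers,

$$
N\,\mathbb E\Phi(Z)=-\mathbb E\int\big(h^\top(G+U)h\big)(G+U)he\,d\nu .
$$

The term free of $U$ is $c$. Bounding the two linear terms and the quadratic term yields

$$
\|N\,\mathbb E\Phi(Z)-c\|\le\rho_3\Big(\frac{2\|\mathbb EU\|}\lambda+\mathbb E\|U\|^2\Big)\le\frac{15\varepsilon\rho_3}{\lambda^2}=\frac{15m\rho_3}{\lambda^4B}.
$$

Combining this with (15) and the first inequality of (11) proves the first bound. Applied with one worker and intensity $NB$, that bound gives $\|\operatorname{Bias}(\widehat p_{\mathrm{pool}})-c/(NB)\|\le C_*/(NB)^2$. The second bound follows from the triangle inequality. $\square$
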